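\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\renewcommand{\thesection}{\arabic{section}}
\DeclareMathOperator{\E}{\mathsf{E}}
\newcommand{\PE}{\mathrm{PE}}

\begin{document}
\title{A Short Proof of the Invariant Matching Property under Intervened Response}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The invariant matching property of Du and Xiang allows one to predict a response whose structural coefficients change across environments. It rests on a theorem stating that, in a linear structural causal model, the coefficients of many different regressions move in proportion to the change in the mechanism of the response. In this work, we give a short proof of that theorem. We run a single regression in the model without intervention and observe that its residual is also the regression residual in every environment. The argument uses only the orthogonality principle, treats the response and the predictors together, and gives the matching coefficients explicitly. It also extends to correlated noise and cyclic models.
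\end{abstract}

\begin{IEEEkeywords}
Invariant matching, structural causal model, LMMSE estimator, orthogonality principle
\end{IEEEkeywords}

\section{Introduction}
Suppose that a response $Y$ is to be predicted from $X=(X_1,\ldots,X_d)^\top$ in an environment where only $X$ is observed. Methods based on invariance~\cite{icp,sr} look for a regression of $Y$ that is shared by all environments, and there may be none when $Y$ itself is intervened. For linear structural causal models (SCMs), Du and Xiang~\cite{dx} found a substitute. Their main theorem says that the linear minimum mean square error (LMMSE) estimator of $Y$ given $X$, and that of a suitable $X_k$ given other predictors $X_S$, depend on the environment through one common term. Eliminating this term gives an invariant relation between the two estimators.

The theorem is stated without proof in the arXiv version of~\cite{dx}. A more general form is proved in the supplement of~\cite{dxlong} and is applied in~\cite{lasso,dxs}. As we recall it, that proof adds the varying part of the assignment of $Y$ to the causal graph as a new node and argues by d-separation. According to~\cite{dxs}, the work~\cite{dxlong} also has a lemma for computing the LMMSE estimators explicitly. We could not consult the supplement, so our comparison is with these two methods and not with its text. The graphical method has to examine paths, invoke the Markov property, and then pass from conditional independence to linear estimators. The computational method has to invert a covariance matrix that changes with the environment.

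In this work, we avoid all of these steps by showing that \emph{the regression residual is the same function of the noise in every environment}. We credit to~\cite{dxlong} the idea of treating the varying term as a variable of its own. Our starting point, identity~\eqref{eq:split} below, is also known: it is the usual solution of a linear SCM under a shift~\cite{anchor}, and Yao and Evans~\cite[Theorem~3.9]{ye} give it for the removal of one edge. Our contribution is the observation that this identity and one orthogonality check prove the whole theorem.

\section{Background and Problem Formulation}
We use the model of~\cite{dx}. In the environment $U=u$,
\begin{equation}\label{eq:scm}
\mathcal{S}:\begin{cases}
X=\gamma Y+BX+\varepsilon_X\\
Y=(\beta+\alpha(u))^\top X+\varepsilon_Y,
\end{cases}
\end{equation}
where $\alpha(u),\beta,\gamma\in\mathbb{R}^d$ and $B\in\mathbb{R}^{d\times d}$. The coordinates of $\varepsilon\triangleq(\varepsilon_Y,\varepsilon_X^\top)^\top$ have zero means and finite variances, and they and $U$ are jointly independent. The graph $\mathcal{G}(\mathcal{S})$ has an edge $Y\to X_j$ if $\gamma_j\neq0$, an edge $X_i\to X_j$ if $B_{ji}\neq0$, and an edge $X_j\to Y$ if $\beta_j\neq0$ or $\alpha_j(\cdot)\not\equiv0$. This graph is assumed to be acyclic. We write
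\[
\PE(u)\triangleq\{j:\alpha_j(u)\neq0\}.
\]

The testing SCM of~\cite{dx} keeps $\beta$, $\gamma$, $B$ and the law of $\varepsilon$, and replaces $\alpha(\cdot)$ by another function supported on the same parents of $Y$. We therefore let $u$ range over training and testing environments alike. The law of $\varepsilon$ is the same in all of them.

Within an environment, we write $F\perp G$ if $\E[FG\,|\,U=u]=0$. For a scalar $T$, the LMMSE estimator $\E_l[T|X_S;U=u]$ is the orthogonal projection of $T$ onto the span of $\{X_j:j\in S\}$. It is characterized by the \emph{orthogonality principle}: it is the almost surely unique linear function $L$ of $X_S$ such that $T-L\perp X_S$. When the covariance matrix of $X_S$ is invertible, this is the population least squares formula used in~\cite{dx}.

\section{Invariant Matching Property}

\subsection{A Motivating Example}
\begin{example}
The toy model of~\cite{dx} is
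\[
Y=a(u)X_1+X_2+N_Y,\qquad X_3=Y+X_1+N_3,
\]
with independent standard normal $X_1,X_2,N_Y,N_3$. Subtracting $Z=a(u)X_1$ from $Y$ and $X_3$ undoes the intervention. Regressing $Y-Z$ on $(X_1,X_2,X_3-Z)$ is thus a problem free of $u$, and its solution is
\[
Y-Z=-\tfrac12X_1+\tfrac12X_2+\tfrac12(X_3-Z)+R,
\]
with $R=\tfrac12(N_Y-N_3)$. The residual $R$ is orthogonal to $X_1$, hence to $Z$, and hence to $X_3$ itself. We can then read off
\[
\E_l[Y|X;U=u]=\tfrac12Z-\tfrac12X_1+\tfrac12X_2+\tfrac12X_3.
\]
\end{example}

\subsection{Characterization of the Features}
The general case follows the same reasoning. To handle the response and the predictors at once, let $V_0\triangleq Y$ and $V_j\triangleq X_j$ for $1\le j\le d$.

\medskip
\begin{theorem}[Du and Xiang]\label{thm}
For each $k\in\{0,\ldots,d\}$ and $S\subseteq\{1,\ldots,d\}\setminus\{k\}$, there are $\lambda_{k,S}\in\mathbb{R}$ and $\eta_{k,S}\in\mathbb{R}^d$, not depending on $u$, such that
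\begin{equation}\label{eq:main}
\E_l[V_k|X_S;U=u]=(\lambda_{k,S}\,\alpha(u)+\eta_{k,S})^\top X
\end{equation}
whenever $\PE(u)\subseteq S$. In particular, writing $\lambda_Y,\eta_Y$ for the coefficients with $k=0$ and $S=\{1,\ldots,d\}$, we have
\begin{equation}\label{eq:Y}
\E_l[Y|X;U=u]=(\lambda_Y\alpha(u)+\eta_Y)^\top X
\end{equation}
for every $u$. If $k\ge1$ and $\lambda_{k,S}\neq0$, then
\begin{align}
\E_l[Y|X;U=u]={}&\frac{\lambda_Y}{\lambda_{k,S}}\E_l[X_k|X_S;U=u]\nonumber\\
&+\Bigl(\eta_Y-\frac{\lambda_Y}{\lambda_{k,S}}\eta_{k,S}\Bigr)^{\!\top}X\label{eq:match}
\end{align}
whenever $\PE(u)\subseteq S$.
\end{theorem}
\medskip

\begin{IEEEproof}
Work in an environment $u$ with $\PE(u)\subseteq S$, so that $Z\triangleq\alpha(u)^\top X$ is a linear function of $X_S$. With $e_0=(1,0,\ldots,0)^\top$, the model~\eqref{eq:scm} reads
\[
V=AV+\varepsilon+e_0Z,\qquad
A\triangleq\begin{pmatrix}0&\beta^\top\\ \gamma&B\end{pmatrix}.
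\]
By acyclicity, $I-A$ has the inverse $M=I+A+\cdots+A^d$. Hence
\begin{equation}\label{eq:split}
V=W+cZ,\qquad W\triangleq M\varepsilon,\quad c\triangleq Me_0,
\end{equation}
and neither $c$ nor the law of $W$ depends on $u$. For $j\in\PE(u)$, no directed path leads from $Y$ to its parent $X_j$, so $c_j=\sum_m(A^m)_{j0}=0$ and $X_j=W_j$. Thus $Z$ is also a linear function of $W_S$.

Now regress $W_k$ on $W_S$. That is, choose $\theta$, the same for all $u$, such that
\[
R\triangleq W_k-\theta^\top W_S\ \perp\ W_S.
\]
Then $R\perp Z$, and so $R\perp W_S+c_SZ=X_S$. Substituting $W=V-cZ$ into the definition of $R$ gives
\[
V_k=\theta^\top X_S+(c_k-\theta^\top c_S)Z+R.
\]
The first two terms on the right are linear in $X_S$, and the third is orthogonal to $X_S$. The orthogonality principle yields~\eqref{eq:main}, with
\[
\lambda_{k,S}=c_k-\theta^\top c_S
\]
and with $\eta_{k,S}$ equal to $\theta$ on $S$ and to zero elsewhere. Equation~\eqref{eq:Y} is a special case, and eliminating $\alpha(u)^\top X$ between~\eqref{eq:main} and~\eqref{eq:Y} gives~\eqref{eq:match}.
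\end{IEEEproof}

\smallskip
\begin{remark}
The three assertions of~\cite[Theorem~1]{dx} are~\eqref{eq:Y}, \eqref{eq:main} for $k\ge1$, and~\eqref{eq:match}. The condition $\alpha_k(u)=0$ stated there follows from $\PE(u)\subseteq S$ and $k\notin S$. The right-hand side of~\eqref{eq:main} can be rewritten as
\[
\lambda_{k,S}(\beta+\alpha(u))^\top X+(\eta_{k,S}-\lambda_{k,S}\beta)^\top X,
\]
so we also obtain the first and second matching properties, items 1) and 2) of~\cite[Theorem~1]{dxlong}.
\end{remark}

\smallskip
\begin{remark}
The proof does not use the zero means or the invertibility of any covariance matrix. It therefore covers a varying intercept, modeled as in~\cite{dx} by a constant predictor that is included in $S$.
\end{remark}

\subsection{Correlated Noise and Cycles}
The proof of Theorem~\ref{thm} is complete, and we close with a by-product. Cyclic models are illustrated by an example in~\cite{dxlong} and left there for future work. For interventions on the coefficients of $Y$, the argument above handles them with one change. Let $\bar\alpha(u)\triangleq(0,\alpha(u)^\top)^\top$.

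\medskip
\begin{proposition}
Theorem~\ref{thm} remains true without acyclicity and without independence of the noise variables, provided that $\E[\varepsilon\varepsilon^\top|\,U=u]$ is finite and does not depend on $u$, and that~\eqref{eq:scm} is uniquely solvable, i.e., $I-A-e_0\bar\alpha(u)^\top$ is invertible for every $u$.
\end{proposition}
\medskip

\begin{IEEEproof}
It suffices to prove~\eqref{eq:main}. Fix $(k,S)$ and an environment $u_0$ with $\PE(u_0)\subseteq S$; if there is none, the claim is empty. Replace $\beta$ by $\beta+\alpha(u_0)$ and $\alpha(u)$ by $\alpha(u)-\alpha(u_0)$. This preserves the model and the condition $\PE(u)\subseteq S$, and in~\eqref{eq:main} it only shifts $\eta_{k,S}$ by $\lambda_{k,S}\alpha(u_0)$. We may thus assume that $M=(I-A)^{-1}$ exists, so that~\eqref{eq:split} holds with $c\neq0$. Unique solvability gives
\[
0\neq\bigl(I-A-e_0\bar\alpha(u)^\top\bigr)c=\bigl(1-\bar\alpha(u)^\top c\bigr)e_0.
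\]
Multiplying~\eqref{eq:split} by $\bar\alpha(u)^\top$ and solving for $Z=\bar\alpha(u)^\top V$, we get
\[
Z=\frac{\bar\alpha(u)^\top W}{1-\bar\alpha(u)^\top c}.
\]
So $Z$ is again a linear function of $W_S$ when $\PE(u)\subseteq S$. The choice of $\theta$ involves only the second moments of $W$, which do not depend on $u$. The second paragraph of the proof of Theorem~\ref{thm} now applies unchanged.
\end{IEEEproof}

\end{document}
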